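# Source Prior Retrieval without Labels or an Out-of-Distribution Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Label shift correction needs the class prior under which the classifier was calibrated. When this source prior is unknown, it is retrieved from samples of every class. For this reason the open set method of Ye et al. needs an out-of-distribution (OOD) reference dataset. We ask how much supervision retrieval requires, and show that it requires none. For any number $K$ of classes, two unlabeled datasets with different, unknown label distributions determine the source prior and both label distributions, provided the classifier's outputs do not lie on a quadric. One dataset is not enough. Although the likelihood is not concave, an EM algorithm stops in polynomial time from every initialization. With $m$ points per dataset it attains the minimax $\ell_1$ rate $\sqrt{K/(m\sigma D^2)}$, where $D$ measures the shift between the datasets and $\sigma$ is a fourth-moment constant of the classifier. The same output attains the optimal asymptotic variance for any mixture of labeled and unlabeled datasets.

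## 1. Introduction

A probabilistic classifier can be adapted to new class frequencies by reweighting its outputs. The weights depend on the class frequencies that the classifier itself assumes, and for a frozen or imported model these are often unknown.

**Source prior retrieval**: Ye, Tsuchida, Petersson and Barnes [1] meet this difficulty in Open Set Label Shift (OSLS). They treat an OOD detector as the posterior of a source distribution with an unknown in-distribution (ID) ratio $\rho_s$. They retrieve $\rho_s$ from an ID dataset and an OOD reference, and then estimate the target label distribution by EM. Their appendix extends retrieval to $K$ classes, using one pure dataset per class. Real OOD data are unavailable in their setting, so they build the reference from noisy ID images. Their guarantee carries over only if this surrogate produces the right mean detector response.

**The question**: *How many datasets, and how many labels, are needed to retrieve the source prior?*

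The answer is two datasets and no labels. The density ratio of two label-shifted datasets is a quotient of two linear functions of the classifier's output. Such a quotient determines its numerator and denominator up to a common factor, and normalization fixes that factor.

**Contributions**:

- We characterize when retrieval is possible. Two unlabeled datasets also identify an unknown softmax temperature (Theorem 4.1).
- We merge retrieval and target estimation into one EM algorithm, with a finite-sample guarantee for every initialization (Theorem 4.2).
- For bounded importance weights, we determine the minimax error up to a constant factor, jointly in $K$, $m$, $\sigma$ and $D$ (Theorem 4.3).
- We prove that the algorithm is efficient (Theorem 4.4) and stable under miscalibration (Proposition 4.5).
- We obtain an OSLS estimator that uses neither an OOD reference nor ID labels (Corollary 5.2).

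## 2. Related Works

**Label shift estimation** by EM is due to Saerens et al. [2] and was analyzed by Garg et al. [3]. It takes the source prior as an input. So does the recent OSLS method of Hu et al. [4], which keeps the reference of [1].

**Retrieval from labeled data** was also studied by Zhu et al. [5], who estimate the label bias of a foundation model as an eigenvector of a soft confusion matrix. With labels, the problem is that of estimating normalizing constants in Vardi's biased sampling model [6]. Micaletto [7] gives a finite-sample expansion and a local lower bound for that problem in terms of effective resistance. His likelihood is concave, and every class must be sampled separately. Theorem 4.4 obtains an expansion of the same form without either property.

**Semiparametric biased sampling** contains our model as a special case. Gilbert, Lele and Vardi [8] and Gilbert [9] treat identifiability, the partial likelihood used below, and fixed-dimensional asymptotics of its maximizer. They do not provide a globally valid algorithm or finite-sample rates. For two classes, our identification is essentially that of binary regression with misclassified responses [10].

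Liu et al. [11] estimate OSLS without a reference under a parametric density ratio model. They also fit the slopes of that model, but they require labeled samples of all ID classes. Their theory is asymptotic, and their EM guarantee is local.

**Other ingredients**: Our likelihood has the form of a Bradley–Terry model for teams [12], and our update uses the standard minorization for such models [13]. Cross-multiplying two observations of an unknown common source is the cross-relation idea of blind channel identification [14].

## 3. Problem Setup

### 3.1 Model setup

Let $f:\mathcal X\to\Delta^{K-1}$ be a fixed classifier with $K\ge2$ classes. An OOD class, if present, counts as one of them. Write $\nu$ for the source law of $z=f(x)$, and $c$ for the source prior, with all $c_k>0$.

There are $J$ independent datasets. Dataset $j$ has $n_j$ i.i.d. points and label distribution $\pi_j$. Its importance weights are $w_{jk}=\pi_{jk}/c_k$. Put $n=\sum_j n_j$.

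The *pattern* $S=\{(j,k):\pi_{jk}>0\}$ is known and contains every class at least once. Put $d=|S|$. A dataset restricted to one class is labeled data, while the *full pattern* carries no label information. Arrays indexed by $S$ are extended by zero, and products of arrays are entrywise.

**Definition 3.1 (Source Prior Retrieval Problem).** Given only the pairs $(j_i,z_i)$ of dataset index and classifier output, $i\le n$, estimate $c,\pi_1,\dots,\pi_J$.

### 3.2 Assumptions

**Assumption 3.2 (Label shift).** The source and all datasets share the conditional laws $p(x\mid y)$.

**Assumption 3.3.**

- **A (Calibration).** $p_s(y=k\mid f(x)=z)=z_k$.
- **B (Bounded weights).** $\kappa^{-1}\le w_{jk}\le\kappa$ on $S$, for a known $\kappa\ge2$.

These assumptions are in force unless stated otherwise. Assumptions 3.2 and 3.3A follow from those of [1]. They give
$$c=\int z\,d\nu,\qquad \text{law of } z \text{ in dataset } j=(w_j\cdot z)\,\nu(dz). \tag{1}$$
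An *instance* is therefore a pair $(\nu,w)$ with $w_j\cdot c=1$ for all $j$. We impose no parametric form on $\nu$.

Below, $C$ is a universal constant and $C_\kappa$ is bounded by a fixed polynomial in $\kappa$. Both may change from line to line.

## 4. Proposed Method

### 4.1 Method Overview

We predict which dataset a point came from, because this eliminates $\nu$. For candidate weights $v\in(0,\infty)^S$, put
$$u(v)=\sum_j n_jv_j,\qquad q_j(z;v)=\frac{n_j\,v_j\cdot z}{u(v)\cdot z},\qquad \ell(v)=\sum_{i=1}^n\log q_{j_i}(z_i;v).$$
The function $\ell$ is scale invariant. In general it is concave neither in $v$ nor in $\log v$.

Write $u=u(w)$. For a function $F(j,z)$, let
$$\mathbb PF=\sum_iF(j_i,z_i),\qquad PF=\sum_jn_j\int F(j,z)(w_j\cdot z)\,d\nu .$$
Then $\mathbb E\,\mathbb PF=PF$. For $\theta\in\mathbb R^S$, define
$$A\theta(j,z)=\frac{(w\theta)_j\cdot z}{w_j\cdot z},\qquad \bar A\theta(z)=\frac{u(w\theta)\cdot z}{u\cdot z},\qquad \xi\theta=A\theta-\bar A\theta .$$
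Both $A\theta$ and $\bar A\theta$ are weighted averages of entries of $\theta$. Under $P$, the conditional mean of $A\theta$ given $z$ is $\bar A\theta$.

The Fisher information form is $\langle\theta,\eta\rangle_I=P(\xi\theta\,\xi\eta)$. Define
$$R=\sup\{(\max\theta-\min\theta)^2:\ \|\theta\|_I\le1\}.$$
For labeled data, $R$ is the largest effective resistance of [7] divided by $n$.

For two datasets we use two more explicit quantities:
$$D^2=\sum_k\frac{(\pi_{1k}-\pi_{2k})^2}{c_k},\qquad \sigma=\min_{H=H^\top\ne0}\frac{\int(z^\top Hz)^2\,d\nu}{\sum_{k,l}c_kc_lH_{kl}^2}.$$
We have $D\le\kappa$, and taking $H=\mathbf 1\mathbf 1^\top$ gives $\sigma\le1$. Moreover, $\sigma>0$ exactly when the support of $\nu$ lies in no quadric. For $K=2$, this means that the classifier takes at least three values.

All proofs are in Appendix A.

### 4.2 Source Prior Identification

**Theorem 4.1 (Identifiability).** *The following hold without Assumption 3.3B.*

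*(a) If $J=1$ and $\nu$ is not a point mass, then $c$ is not identifiable.*

*(b) The tuple $(c,\pi_1,\dots,\pi_J)$ is identifiable if and only if $R<\infty$. This holds whenever $J=2$, $\pi_1\ne\pi_2$ and $\sigma>0$.*

*(c) Let $J=2$ and $\pi_1\ne\pi_2$. Suppose the calibrated classifier is the normalization of $(f_k^\tau)_k$ for an unknown $\tau>0$. If the support of $f(x)$ has nonempty interior in the simplex, then $(\tau,c,\pi_1,\pi_2)$ is identifiable.*

### 4.3 EM Algorithm for Joint Estimation

Let $\mathcal B=[1/(2\kappa),2\kappa]^S$.

> **Algorithm 1 (Retrieval EM).** Start from any $v\in\mathcal B$ and repeat:
>
> 1. **E-step:** $N_{jk}=\sum_{i:j_i=j}v_{jk}z_{ik}/(v_j\cdot z_i)$.
> 2. **Retrieval step:** $\gamma_k=\sum_i z_{ik}/(u(v)\cdot z_i)$.
> 3. **Stop** if
> $$\max_{v'\in\mathcal B}\langle\nabla\ell(v),v'\rangle\le\kappa^{-2},\qquad\text{where }\ \partial_{jk}\ell=N_{jk}/v_{jk}-n_j\gamma_k. \tag{2}$$
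> 4. **M-step:** set $v_{jk}$ to $N_{jk}/(n_j\gamma_k)$, clipped to $[1/(2\kappa),2\kappa]$. Leave it unchanged if $\gamma_k=0$.
>
> **Output:** the probability vectors $\hat c\propto\gamma$ and $\hat\pi_j\propto v_j\gamma$.

The maximum in (2) is computed coordinatewise, so an iteration costs $O(nK)$. If $\gamma$ is frozen at $c$, the unclipped update is that of [2].

**Theorem 4.2 (Global guarantee).**

*(a) For every positive $\theta$,*
$$\mathbb E\langle\nabla\ell(w\theta),w\rangle=P\,\frac{(\xi\theta)^2}{A\theta\,(\bar A\theta)^2}. \tag{3}$$
*Hence, if $R<\infty$, every positive stationary point of $\mathbb E\ell$ is a multiple of $w$.*

*(b) Algorithm 1 stops after at most $256\kappa^8n^2\log(2\kappa)$ updates.*

*(c) For $t\ge0$, with probability at least $1-e^{-t}$, every $v\in\mathcal B$ satisfying (2) obeys $\|v/w\|_I^2\le C_\kappa(d+t)$.*

### 4.4 Minimax Estimation Error

**Theorem 4.3 (Minimax rate).** *Let $J=2$ and $n_1=n_2=m$.*

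*(a) For every pattern and every initialization,*
$$\mathbb E\Big[\|\hat c-c\|_1+\sum_j\|\hat\pi_j-\pi_j\|_1\Big]\le C_\kappa\min\Big\{1,\sqrt{\frac K{m\sigma D^2}}\Big\}.$$

*(b) Let $K$ be divisible by four, $0<\sigma_0\le1/30$ and $0<D_0\le1/4$. Consider the full-pattern instances with $\kappa=2$, $\sigma\ge\sigma_0$ and $D\ge D_0$. Every estimator satisfies*
$$\sup\mathbb E\|\hat c-c\|_1\ge\frac1C\min\Big\{1,\sqrt{\frac K{m\sigma_0D_0^2}}\Big\},$$
*where the supremum is over these instances. The same bound holds for $\sum_j\|\hat\pi_j-\pi_j\|_1$.*

**Remark on missing classes**: In (a), the pattern need not be known. Suppose only that $\max_jw_{jk}\in[1/\kappa,\kappa]$ for each $k$. Form two new datasets of size $\lfloor m/2\rfloor$. Each new point is an unused point of dataset 1, with probability $3/4$ for the first new dataset and $1/4$ for the second. Otherwise it is an unused point of dataset 2. The new instance has the full pattern, weight bound $4\kappa$ and shift $D/2$. Inverting the mixture recovers $\pi_1$ and $\pi_2$ at the same rate.

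### 4.5 Efficiency

Now let $J$, $S$ and the sizes $n_j$ be arbitrary. Put $\pi_0=c$, and let $\psi=\log\pi_{j_0k_0}$, where $j_0=0$ or $(j_0,k_0)\in S$. Let $\hat\psi$ be its estimate from Algorithm 1. With the convention $\delta_{0k}=0$, define
$$a=e_{k_0}-\pi_{j_0},\qquad \chi_k=\frac{z_k}{c_k\,u\cdot z},\qquad \zeta=\sum_ka_k\chi_k,\qquad g(\delta)=\sum_ka_k\delta_{j_0k}-P(\zeta\,\bar A\delta).$$
The linear functional $g$ vanishes on constants. If $R<\infty$, there is therefore an $\eta$ with $g=\langle\eta,\cdot\rangle_I$. Put
$$\varphi=\zeta+\xi\eta,\qquad V=P\varphi^2=P\zeta^2+\|\eta\|_I^2 .$$

**Theorem 4.4 (Efficiency).** *The sum $\mathbb P\varphi$ has mean zero and variance $V\le8R$.*

*(a) If $R(d+t)\le1/C_\kappa$, then with probability at least $1-5e^{-t}$, for every initialization,*
$$|\hat\psi-\psi-\mathbb P\varphi|\le C_\kappa R(d+t).$$

*(b) Consider any sequence of instances with $\kappa$ fixed and $Rd/\sqrt V\to0$. Then $(\hat\psi-\psi)/\sqrt V\Rightarrow N(0,1)$. Moreover, there are contiguous alternative instances, indexed by $\beta\in\mathbb R$, such that every estimator $T$ satisfies*
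$$\sup_{B<\infty}\ \liminf\ \sup_{|\beta|\le B}\mathbb E_\beta\,L\Big(\frac{|T-\psi_\beta|}{\sqrt V}\Big)\ge\mathbb E\,L(|N(0,1)|)$$
*for every bounded, continuous, nondecreasing $L\ge0$.*

For a fixed identifiable instance with $V>0$ and proportional sample sizes, both $R$ and $V$ are of order $1/n$, so (b) applies. The theorem also allows $K$ to grow, and the shift or the class overlap to vanish.

### 4.6 Imperfect Calibration

**Proposition 4.5 (Stability).** *Take the full pattern with $J=2$ and $n_1=n_2=m$, and drop Assumption 3.3A. Let $\bar z=p_s(y=\cdot\mid z)$ and $\mathcal E^2=\int\|\bar z-z\|_1^2\,d\nu$. Then the expected error in Theorem 4.3(a) is at most*
$$C_\kappa\,\frac{\sqrt{K/m}+\mathcal E}{D\sqrt\sigma}.$$

## 5. Examples

**Many classes**: The constant $\sigma$ need not deteriorate with $K$.

**Proposition 5.1.** *If $\nu\ge\epsilon\,\mathrm{Dir}(\alpha c)$ as measures, then*
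$$\sigma\ge\frac{2\epsilon\alpha}{(\alpha+1)(\alpha+2)(\alpha+3)}.$$

For fixed $\epsilon,\alpha,\kappa$ and $D$, the error is then $O(\sqrt{K/m})$. This is the rate obtained by counting the labels of $m$ points drawn from the source itself.

**Open set label shift**: Combine an ID classifier $f^{\rm ID}$ and an ID/OOD classifier $h$ into $f=(hf^{\rm ID},1-h)$, as in [1]. Let dataset 1 be held-out ID data with the labels discarded, and let dataset 2 be the target data. The source and target ID ratios are $\rho_s=1-c_K$ and $\rho_t=1-\pi_{2K}$. Since $\pi_{1K}=0$, we have $D^2\ge(1-\rho_t)^2/(1-\rho_s)$. Theorem 4.3 gives the following.

**Corollary 5.2 (Reference-free OSLS).** *With $m$ ID points and $m$ target points,*
$$\mathbb E\big[|\hat\rho_s-\rho_s|+\|\hat\pi_2-\pi_2\|_1\big]\le\frac{C_\kappa}{1-\rho_t}\sqrt{\frac{K(1-\rho_s)}{m\sigma}}.$$

Some condition on the detector is necessary. Suppose $K=2$ and $h$ takes only the values $0$ and $h_0\in(0,1)$. Then the ID outputs are constant, and the target outputs reveal a single number. In this case the two ratios cannot be recovered without further data, such as a reference.

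## 6. Conclusion

A shift between two unlabeled datasets reveals the prior of a calibrated classifier, and one EM algorithm extracts it at the minimax rate. In OSLS, the OOD points already present in the target data can take the place of the reference.

The results are theoretical, and we have not measured $\sigma$ for trained networks. The dependence on $\kappa$ and the iteration bound are not optimized. For an unknown temperature, we prove identifiability only.

## A. Mathematical Proofs

Throughout, $\Lambda=d+t$.

### A.1 Two Lemmas

**Lemma A.1.** *Let $\mathcal F$ lie in a linear space of dimension at most $d$, with $PF^2\le r^2$ and $\|F\|_\infty\le b$ for all $F\in\mathcal F$. Let $\Omega$ be a class of functions bounded by one. Suppose that for some $M\ge3$ and all $\epsilon\le1$, it has a sup-norm $\epsilon$-net of size at most $(M/\epsilon)^d$. Then, with probability at least $1-e^{-t}$,*
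$$\sup_{F\in\mathcal F,\ \omega\in\Omega}|(\mathbb P-P)(\omega F)|\le C\sqrt{\log M}\,(r\sqrt\Lambda+b\Lambda).$$

*Proof.* Call the supremum $U$, and put $\hat r^2=\sup_F\mathbb PF^2$. By the volume bound, $\mathcal F$ has an $\epsilon\hat r$-net of size $(3/\epsilon)^d$ in $L^2(\mathbb P)$. So the products $\omega F$ have a $2\epsilon\hat r$-net of size $(3M/\epsilon^2)^d$. Symmetrization and Dudley's entropy bound give
$$\mathbb EU\le C\sqrt{d\log M}\ \mathbb E\hat r.$$
Apply this bound with $\mathcal F/b$ in place of $\Omega$, and $M=3$. It yields $\mathbb E\hat r^2\le r^2+Cb\sqrt d\,\mathbb E\hat r$, and hence $\mathbb E\hat r\le r+Cb\sqrt d$.

Finally, Talagrand's inequality for independent summands [15] gives $U\le2\,\mathbb EU+C(r\sqrt t+bt)$ with probability at least $1-e^{-t}$. ∎

Write $\|x\|_c^2=\sum_kc_kx_k^2$ and $\|H\|_c^2=\sum_{k,l}c_kc_lH_{kl}^2$.

**Lemma A.2.** *Let $J=2$, $m=\min_j n_j$ and $w\le\kappa$. For any $\theta\in\mathbb R^S$, put $v=w\theta$ and $\lambda=v_1\cdot c$. Then*
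$$\sum_j\|v_j-\lambda w_j\|_c\le\frac{C_\kappa\|\theta\|_I}{\sqrt{m\sigma D^2}}.$$

*Proof.* Let $H$ be the symmetric matrix of the quadratic form
$$Q(z)=(v_1\cdot z)(w_2\cdot z)-(w_1\cdot z)(v_2\cdot z).$$
The form $Q$ vanishes wherever $(w_1\cdot z)(w_2\cdot z)$ does. Computing the conditional variance of $A\theta$ at the remaining points gives
$$\|\theta\|_I^2=\int\frac{n_1n_2\,Q^2}{(w_1\cdot z)(w_2\cdot z)(u\cdot z)}\,d\nu\ge\frac{m\sigma}{2\kappa^3}\|H\|_c^2 .$$

Put $x=v_1-\lambda w_1$, $y=x-(v_2-\lambda w_2)$ and $e=w_2-w_1$. Then
$$2H=xe^\top+ex^\top+w_1y^\top+yw_1^\top,\qquad x\cdot c=e\cdot c=0,\qquad\|e\|_c=D.$$
It follows that $2Hc=y+(y\cdot c)w_1$ and $c^\top Hc=y\cdot c$. By Cauchy–Schwarz, both $\|Hc\|_c$ and $|c^\top Hc|$ are at most $\|H\|_c$. Thus $\|y\|_c\le(2+\kappa)\|H\|_c$. Also,
$$\frac{D\|x\|_c}{\sqrt2}\le\Big\|\frac{xe^\top+ex^\top}2\Big\|_c\le\|H\|_c+\kappa\|y\|_c .$$
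Since $D\le\kappa$, both $\|x\|_c$ and $\|x-y\|_c$ are at most $C_\kappa\|H\|_c/D$. ∎

### A.2 Proof of Theorem 4.1

**(a)** Choose a coordinate $z_k$ that is not almost surely constant, and put $y=e_k-c_k\mathbf 1$. Then $y\cdot c=0$. For small $s\ne0$, define
$$w_1'\propto w_1+sy,\qquad \nu'\propto\frac{w_1\cdot z}{(w_1+sy)\cdot z}\,\nu .$$
This instance has the same data law. However, $y\cdot c'$ is a positive multiple of
$$-s\int\frac{(y\cdot z)^2}{(w_1+sy)\cdot z}\,d\nu\ne0,$$
so $c'\ne c$.

**(b)** Suppose $(\nu',w\theta)$ has the same data law as $(\nu,w)$. Pooling the datasets gives $\nu'=\nu/\bar A\theta$. Comparing the individual datasets then gives $\xi\theta=0$, $P$-almost everywhere. If $R<\infty$, then $\theta$ is constant. The constant is one because $\nu'$ has mass one.

Conversely, suppose $R=\infty$. Since $\mathbb R^S$ is finite-dimensional, some nonconstant $\theta$ has $\|\theta\|_I=0$. Add a constant to make it positive, and rescale it so that $\nu'=\nu/\bar A\theta$ has mass one. Then $(\nu',w\theta)$ has the same data law but different weights, and hence a different $(c,\pi_1,\dots,\pi_J)$.

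The last assertion of (b) follows from Lemma A.2.

**(c)** Let $y$ denote the raw output. Suppose that $(\tau,w)$ and $(\tau',w')$ explain the same data. Cross-multiplication in (1) gives
$$\sum_{k,l}(w_{1k}w'_{2l}-w_{2k}w'_{1l})\,y_k^\tau y_l^{\tau'}=0$$
almost surely. By continuity and homogeneity, this holds on an open cone.

If $\tau\ne\tau'$, the $K^2$ exponent vectors $\tau e_k+\tau'e_l$ are distinct, so the monomials are linearly independent. Then $w_1w_2'^\top=w_2w_1'^\top$, so $w_1\propto w_2$. This forces $\pi_1=\pi_2$, a contradiction. Hence $\tau=\tau'$. The calibrated output also has a support with nonempty interior, so $\sigma>0$ and (b) applies. ∎

### A.3 Proof of Theorem 4.2

**(a)** Differentiation gives
$$\langle\nabla\ell(w\theta),w\eta\rangle=\mathbb P\Big[\frac{A\eta}{A\theta}-\frac{\bar A\eta}{\bar A\theta}\Big]. \tag{4}$$
In particular, $\langle\nabla\ell(v),v\rangle=0$. For $\eta=\mathbf 1$, the integrand is
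$$-\frac{\xi\theta}{A\theta\,\bar A\theta}=-\frac{\xi\theta}{(\bar A\theta)^2}+\frac{(\xi\theta)^2}{A\theta\,(\bar A\theta)^2}.$$
The first term on the right has conditional mean zero given $z$. This proves (3).

**(b)** Jensen's inequality and $\log x\le x-1$ give
$$\ell(v')-\ell(v)\ge\sum_{(j,k)\in S}\Big[N_{jk}\log\frac{v'_{jk}}{v_{jk}}-n_j\gamma_k(v'_{jk}-v_{jk})\Big].$$
The M-step maximizes the right side over $\mathcal B$.

Suppose some $v'\in\mathcal B$ violates the bound in (2). Evaluate the right side at $v+s(v'-v)$ with $0<s\le1/2$. We use $|v'/v-1|\le4\kappa^2$, $\sum N_{jk}=n$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The value is at least
$$s\kappa^{-2}-16\kappa^4ns^2 .$$
Taking $s=1/(32\kappa^6n)$ shows that each update increases $\ell$ by at least $1/(64\kappa^8n)$.

Each $q_{j_i}(z_i;v)$ varies over $\mathcal B$ by a factor of at most $(2\kappa)^4$. So the total increase is at most $4n\log(2\kappa)$.

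**(c)** Every $v\in\mathcal B$ has $\theta=v/w\in\Theta:=[1/(2\kappa^2),2\kappa^2]^S$. Apply Lemma A.1 to
$$\mathcal F=\{\xi\eta:\|\eta\|_I\le\sqrt\Lambda,\ \|\eta\|_\infty\le2\kappa^2\},\qquad \Omega=\{(4\kappa^4A\theta\,\bar A\theta)^{-1}:\theta\in\Theta\}.$$
The members of $\Omega$ are $C_\kappa$-Lipschitz in $\theta$ for the sup norms, so we may take $M=C_\kappa$. Choosing $\eta=\theta/\max\{1,\|\theta\|_I/\sqrt\Lambda\}$ gives, uniformly on $\Theta$,
$$\Big|(\mathbb P-P)\frac{\xi\theta}{A\theta\,\bar A\theta}\Big|\le C_\kappa(\Lambda+\sqrt\Lambda\,\|\theta\|_I).$$
Since $w\in\mathcal B$, (2), (3) and (4) imply
$$(2\kappa^2)^{-3}\|\theta\|_I^2\le\kappa^{-2}+C_\kappa(\Lambda+\sqrt\Lambda\,\|\theta\|_I). \tag{5}$$
Solving this quadratic inequality proves (c). ∎

### A.4 Proof of Theorem 4.3

**Upper bound.** Let $v$ be the final iterate. The number $\lambda=v_1\cdot c$ is an average of entries of $v/w$, so it lies in $[1/(2\kappa^2),2\kappa^2]$. Replace $v$ by $v/\lambda$ and recompute $\gamma$. The outputs do not change.

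Integrate the tail bound of Theorem 4.2(c), apply Lemma A.2, and use $d\le2K$. This gives
$$\mathbb E\sum_j\|v_j-w_j\|_c\le C_\kappa\sqrt{K/(m\sigma D^2)}.$$

Let $\gamma_k^0=\mathbb P[z_k/(u\cdot z)]$. Its mean is $c_k$. Since $u\cdot z\ge m/\kappa$, its variance is at most $\kappa c_k/m$. Thus $\mathbb E\|\gamma^0-c\|_1\le\sqrt{\kappa K/m}$.

Since $u(v)\cdot z\ge m/C_\kappa$,
$$\|\gamma-\gamma^0\|_1\le C_\kappa\sum_{j,k}|v_{jk}-w_{jk}|\gamma_k^0\le C_\kappa\Big(\sum_j\|v_j-w_j\|_c+\|\gamma^0-c\|_1\Big).$$
Also,
$$\|v_j\gamma-\pi_j\|_1\le C_\kappa\|\gamma-c\|_1+\|v_j-w_j\|_c.$$
Normalizing a nonnegative vector at most doubles its $\ell_1$ distance to a probability vector. The claim follows because $\sigma D^2\le\kappa^2$ and the total error is at most six.

**Lower bound.** We construct instances that differ only on a fraction $\epsilon=30\sigma_0$ of the data.

*Step 1: Construction.* Let $\mu_0$ be uniform on the points $z^{(k)}=\frac12e_k+\frac1{2K}\mathbf 1$, and put
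$$\mu=(1-\epsilon)\mu_0+\epsilon\,\mathrm{Dir}(\mathbf 1/K).$$
This law is exchangeable. Let $s\in\{\pm1\}^K$ be $+1$ on the first half of the classes and $-1$ on the second half. Split each half into pairs. Let $\omega\in\{\pm1\}^K$ range over the $2^{K/2}$ vectors with opposite signs within each pair.

For $0<r\le1/4$, define
$$a=\mathbf 1+r\omega,\qquad b=s(\mathbf 1+r\omega/2),\qquad \nu_\omega=\frac{\mu}{Z\,a\cdot z},\qquad w_{1},w_2=Z(a\pm D_0b),$$
where $Z$ normalizes $\nu_\omega$. The two dataset laws are $(1\pm D_0\phi_\omega)\mu$, with $\phi_\omega=(b\cdot z)/(a\cdot z)$.

Some permutation swaps the two halves while preserving $\omega$. It negates $\phi_\omega$, so both laws have mass one. Moreover, $\phi_\omega(z^{(k)})=s_k/2$, which does not depend on $\omega$.

*Step 2: Membership in the class.* Under $\mu$, the variable $x=\omega\cdot z$ is symmetric, and
$$\mathbb Ex^2=(1-\epsilon)/4+\epsilon/2\in[1/4,1/2].$$
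Hence $Z=\mathbb E(1-r^2x^2)^{-1}\in[1,16/15]$. It follows that $w\in[1/2,2]^S$ and $D=2ZD_0\|b\|_c\ge D_0$.

We also have $d\nu_\omega/d\mu\in[3/4,4/3]$, so $c_k\le4/(3K)$. Applying Proposition 5.1 to $\mathrm{Dir}(\mathbf 1/K)$ gives $\sigma\ge(3/4)^3\epsilon/12\ge\sigma_0$.

*Step 3: Separation.* By exchangeability,
$$c=\frac{\mathbf 1-\alpha_1\omega}K,\qquad\frac{\pi_1+\pi_2}2=\frac{\mathbf 1+\alpha_2\omega}K,$$
where $\alpha_1$ and $\alpha_2$ do not depend on $\omega$. Taking inner products with $\omega$ gives
$$\alpha_1=\frac rZ\,\mathbb E\frac{x^2}{1-r^2x^2}\ge\frac r5,\qquad\alpha_2=r\,\mathbb E\frac{1-x^2}{1-r^2x^2}\ge\frac r2 .$$

*Step 4: Information.* Flip one pair of $\omega$, and let $y$ be the sum of the two corresponding coordinates of $z$. Then $a\cdot z$ changes by at most $2ry$, and $b\cdot z$ by at most $ry$. Since $a\cdot z\ge3/4$ and $|\phi_\omega|\le7/6$, the function $\phi_\omega$ changes by at most $5ry$. It does not change on the atoms.

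The densities $1\pm D_0\phi_\omega$ exceed $2/3$, and $\mathbb Ey^2\le2/K$ under the Dirichlet law. Bounding KL by $\chi^2$, the divergence between the two full samples is at most $150m\epsilon D_0^2r^2/K$. Choose
$$r^2=\min\{1/16,\ K/(300m\epsilon D_0^2)\}.$$
By Pinsker's inequality, neighboring instances are then within total variation $1/2$.

By Assouad's lemma [16, Theorem 2.12], any estimator of $\omega$ gets at least $K/8$ pairs wrong in expectation for some $\omega$. Decode each pair from $\hat c$ by choosing the nearer alternative. Each wrong pair costs at least $2\alpha_1/K$ in $\ell_1$ error, so $\sup\mathbb E\|\hat c-c\|_1\ge r/20$. The same argument applies to $(\hat\pi_1+\hat\pi_2)/2$. ∎

### A.5 Proof of Theorem 4.4

*Step 1: Preliminary bounds.* Let $\delta$ indicate the cells of class $k$. Then $\|\delta\|_I^2\le P(A\delta)=u_kc_k$, so $R\ge1/(u_kc_k)$. Therefore
$$0\le\chi_k\le R,\qquad P\chi_k=1,\qquad P\chi_k^2\le R.$$
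Since $\|a\|_1\le2$, we get $|\zeta|\le2R$ and $P\zeta^2\le4R$.

Since also $\sum_ka_k=0$, we have $|g(\delta)|\le2(\max\delta-\min\delta)$. Thus $\|\eta\|_I\le2\sqrt R$ and $V\le8R$. Shift $\eta$ so that one entry is zero. Then
$$\|\eta\|_\infty\le\sqrt R\,\|\eta\|_I\le\min\{2R,\sqrt{RV}\},\qquad|\varphi|\le4R.$$

Now let $\delta$ indicate the cells of dataset $j$. The identity $g(\delta)=\langle\eta,\delta\rangle_I$ becomes $P(\mathbf 1_j\varphi)=0$. So $\varphi$ is centered within each dataset, and $\mathbb P\varphi$ has mean zero and variance $V$.

*Step 2: Localization.* In Steps 2–4, the constants in $O(\cdot)$ are of type $C_\kappa$. Write the final iterate as $v=\lambda w(\mathbf 1+\delta)$, where $\lambda$ is one of the entries of $v/w$. On the event of Theorem 4.2(c),
$$\|\delta\|_I\le r:=C_\kappa\sqrt\Lambda,\qquad\|\delta\|_\infty\le b:=r\sqrt R\le1/4. \tag{6}$$
The points $w(\mathbf 1+\delta\pm\eta/(8R))$ lie in $\mathcal B$. Insert them in (2), and use $\langle\nabla\ell(v),v\rangle=0$ and $\nabla\ell(v/\lambda)=\lambda\nabla\ell(v)$. This gives $|\langle\nabla\ell(v/\lambda),w\eta\rangle|\le16R$. By (4),
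$$|\mathbb P(\xi\eta-G_1-G_2)|\le16R,$$
where
$$G_1=\frac{A\delta}{1+A\delta}\,\xi\eta,\qquad G_2=\frac{\bar A\eta}{(1+A\delta)(1+\bar A\delta)}\,\xi\delta .$$

*Step 3: Linearizing the weights.* Apply Lemma A.1 twice, uniformly over $\delta$ satisfying (6). For $\Omega$, use the first factors of $G_1$ and $G_2$, divided by $2b$ and $4R$ respectively. We obtain
$$|(\mathbb P-P)G_1|\le Cb(\sqrt{R\Lambda}+R\Lambda),\qquad|(\mathbb P-P)G_2|\le CR(r\sqrt\Lambda+b\Lambda).$$
Both bounds are $O(R\Lambda)$.

The functions $\xi\eta$ and $\xi\delta$ have conditional mean zero given $z$. Therefore
$$PG_1=P\frac{\xi\eta\,\xi\delta}{(1+A\delta)(1+\bar A\delta)}=g(\delta)+O(b\sqrt R\,r),$$
$$PG_2=-P\frac{\bar A\eta\,(\xi\delta)^2}{(1+A\delta)(1+\bar A\delta)^2}=O(Rr^2).$$
Combining these estimates,
$$g(\delta)=\mathbb P\xi\eta+O(R\Lambda). \tag{7}$$

*Step 4: Linearizing the outputs.* Compute $\gamma$ at $v/\lambda$. Then
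$$1+\epsilon_k:=\gamma_k/c_k=\mathbb P[\chi_k/(1+\bar A\delta)].$$
Apply Lemma A.1 twice more with $\mathcal F=\{\chi_1,\dots,\chi_K\}$, taking $\Omega=\{1\}$ and $\Omega=\{\bar A\delta/(2b(1+\bar A\delta))\}$. Uniformly in $k$,
$$\epsilon_k=(\mathbb P-P)\chi_k-P(\chi_k\bar A\delta)+O(R\Lambda),\qquad\epsilon_k=O(\sqrt{R\Lambda}).$$
The output satisfies $\hat\pi_{j_0k}\propto\pi_{j_0k}(1+\delta_{j_0k})(1+\epsilon_k)$. A Taylor expansion gives
$$\hat\psi-\psi=\sum_ka_k(\delta_{j_0k}+\epsilon_k)+O(\|\delta\|_\infty^2+\|\epsilon\|_\infty^2). \tag{8}$$
Since $P\zeta=0$, the right side equals $\mathbb P\zeta+g(\delta)+O(R\Lambda)$. Together with (7), this proves (a). We used five events, each failing with probability at most $e^{-t}$.

*Step 5: Normality.* Since $V\le8R$, the hypothesis of (b) implies $Rd^2\to0$. So (a) applies eventually for each fixed $t$, and its remainder is $o(\sqrt V)$. Since $\|\varphi\|_\infty=o(\sqrt V)$, Lindeberg's theorem gives the normal limit.

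*Step 6: Lower bound.* For fixed $\beta$, put $s=\beta/\sqrt V$ and define
$$\nu_\beta\propto\frac{1+s\zeta}{1+s\bar A\eta}\,\nu,\qquad w_{\beta,j}\propto w_j(\mathbf 1+s\eta_j).$$
Since $sR\to0$, these are eventually valid instances, with weights within a factor $1+o(1)$ of $w$.

In each dataset, the new density relative to the old is proportional to $1+sF$, where
$$F=\zeta+\frac{1+s\zeta}{1+s\bar A\eta}\,\xi\eta .$$
Here $s\|F\|_\infty\to0$ and $P(F-\varphi)^2=o(V)$.

After normalization the ratio is $1+s\tilde F$, where $\tilde F=(F-\mathbb E_jF)/(1+s\mathbb E_jF)$ and $\mathbb E_j$ is the mean in dataset $j$. The function $\tilde F$ has the same two properties, because $\varphi$ is already centered within each dataset. Expanding the logarithm, the log likelihood ratio is
$$\beta\,\mathbb P\varphi/\sqrt V-\beta^2/2+o_P(1).$$
So the family is locally asymptotically normal with unit information.

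Its source prior is proportional to $c_k(1+\epsilon_k)$, where
$$\epsilon_k=sP\frac{\chi_k(\zeta-\bar A\eta)}{1+s\bar A\eta}.$$
Both $P(\chi_k|\zeta|)$ and $\|\eta\|_\infty$ are at most $\sqrt{RV}$. Hence
$$\epsilon_k=sP[\chi_k(\zeta-\bar A\eta)]+O(\beta^2R),\qquad \epsilon_k=O(|\beta|\sqrt R).$$
The expansion (8), with $\delta=s\eta$, gives
$$\psi_\beta-\psi=s\big(P\zeta^2+g(\eta)\big)+O(\beta^2R)=\beta\sqrt V+o(\sqrt V).$$
Thus $(T-\psi)/\sqrt V$ estimates $\beta$ with the same asymptotic risk as in the theorem. In a locally asymptotically normal family with unit information, the local minimax risk for $\beta$ is at least $\mathbb EL(|N(0,1)|)$, by the Hájek–Le Cam theorem [17, Theorem 3.11.5]. ∎

### A.6 Proof of Proposition 4.5

Keep the definition of $P$ from Section 4.1. The data now have mean measure $P'$, where $dP'/dP=(w_j\cdot\bar z)/(w_j\cdot z)$. This ratio is at most $\kappa^2$, and it differs from one by at most $\kappa^2\|\bar z-z\|_1$. Hence
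$$P'F^2\le\kappa^2PF^2,\qquad|(P'-P)F|\le C_\kappa\sqrt m\,\mathcal E\sqrt{PF^2}.$$
Apply Lemma A.1 with $P'$. The conditional mean calculation under $P$ is unchanged, so (5) holds with the extra term $C_\kappa\sqrt m\,\mathcal E\|\theta\|_I$. Therefore
$$\|\theta\|_I\le C_\kappa(\sqrt\Lambda+\sqrt m\,\mathcal E).$$
Lemma A.2 still applies, since $w_j\cdot c=1$.

Finally, $c=\int\bar z\,d\nu$ and $\mathbb E\gamma^0=\int z\,\frac{u\cdot\bar z}{u\cdot z}\,d\nu$. So $\|\mathbb E\gamma^0-c\|_1\le(1+\kappa^2)\mathcal E$. Also, $\operatorname{Var}\gamma_k^0\le C_\kappa m^{-1}\int z_k\,d\nu$. Thus $\mathbb E\|\gamma^0-c\|_1\le C_\kappa(\sqrt{K/m}+\mathcal E)$. The deterministic inequalities in the upper bound of A.4 complete the proof. ∎

### A.7 Proof of Proposition 5.1

Let $G_k$ be independent Gamma variables with shapes $\alpha_k=\alpha c_k$ and unit scale. Then $z=G/\sum_kG_k$ has law $\mathrm{Dir}(\alpha c)$ and is independent of $\sum_kG_k$.

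The Laguerre polynomial
$$L_k=G_k^2-2(\alpha_k+1)G_k+\alpha_k(\alpha_k+1)$$
is orthogonal to $1$ and $G_k$, and $\mathbb EL_k^2=2\alpha_k(\alpha_k+1)$. For symmetric $H$, we therefore have the orthogonal decomposition
$$G^\top HG=\sum_kH_{kk}L_k+2\sum_{k<l}H_{kl}(G_k-\alpha_k)(G_l-\alpha_l)+(\text{an affine function of }G).$$
It follows that $\mathbb E(G^\top HG)^2\ge2\alpha^2\|H\|_c^2$. Divide by
$$\mathbb E\Big(\sum_kG_k\Big)^4=\alpha(\alpha+1)(\alpha+2)(\alpha+3),$$
and use $\nu\ge\epsilon\,\mathrm{Dir}(\alpha c)$. ∎
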